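# BEST POSSIBLE MAJORIZATION ESTIMATES FOR PRINCIPAL ANGLES IN AN A-BASED SCALAR PRODUCT

Claude

*Autonomous unpublished manuscript*

**Abstract.** Knyazev and Argentati bounded the change in the sine or cosine of one principal angle by the gap between the original and perturbed subspaces, times a constant that depends on the direction of the perturbation. They later left open whether the same constants can be used to bound all changes together, in the sense of weak majorization. We show that they cannot, and we find the best constant that can, for real subspaces of equal dimension. It is an explicit function of the quantities in the original estimates and exceeds the original constant by a factor of at most $\sqrt2$, which is attained. We then prove a majorization estimate for every absolutely continuous function of the angles and show that it is optimal when the dimension is unrestricted. This gives, in particular, the exact worst-case total change in the numbers computed by the combined sine and cosine algorithm.

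**Key words.** principal angles, canonical correlations, scalar product, weak majorization, Procrustes problem, perturbation analysis, sharp constants

## 1. Introduction.

Let $A\in R^{n\times n}$ be symmetric positive definite, and let $\mathcal F,\mathcal G,\widetilde{\mathcal G}$ be subspaces of $R^n$ of the same dimension $q$. We call them a *triple* and regard $\widetilde{\mathcal G}\ne\mathcal G$ as a perturbation of $\mathcal G$. Angles, orthogonal complements and orthogonal projectors $P$ refer to the scalar product $(x,y)_A=y^TAx$. We denote the principal angles of the pairs $(\mathcal F,\mathcal G)$, $(\mathcal F,\widetilde{\mathcal G})$ and $(\mathcal G,\widetilde{\mathcal G})$, respectively, by

$$\Theta=(\theta_1\le\dots\le\theta_q),\qquad \widehat\Theta=(\widehat\theta_1\le\dots\le\widehat\theta_q),\qquad \Delta=(\delta_1\ge\dots\ge\delta_q).$$

Thus $\operatorname{gap}_A(\mathcal G,\widetilde{\mathcal G})=\sin\delta_1$. Functions act on vectors entrywise.

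For $A=I$, the sensitivity of $\Theta$ was studied by Björck and Golub [2], Wedin [11], Sun [10], and Golub and Zha [3]. Knyazev and Argentati [5] treated a general $A$ and sharpened the constants by means of the subspaces

$$\mathcal N=(\mathcal G+\widetilde{\mathcal G})\cap\mathcal G^\perp,\qquad \widetilde{\mathcal N}=(\mathcal G+\widetilde{\mathcal G})\cap\widetilde{\mathcal G}^\perp .$$

Let $f=\cos$ and $L=P_{\mathcal F}$, or let $f=\sin$ and $L=I-P_{\mathcal F}$. Put

$$a=\|LP_{\mathcal N}\|_A,\qquad b=\|LP_{\widetilde{\mathcal N}}\|_A. \tag{1.1}$$

In the first case, $a$ and $b$ are the cosines of the smallest angles that $\mathcal N$ and $\widetilde{\mathcal N}$ make with $\mathcal F$. In the second case, they are the sines of the largest such angles. Lemmas 5.1 and 5.2 of [5] state that

$$|f(\theta_k)-f(\widehat\theta_k)|\le\max\{a,b\}\,\sin\delta_1,\qquad k=1,\dots,q. \tag{1.2}$$

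Later work bounds all $q$ changes together. For nonnegative vectors, the *weak majorization* $x\prec_w y$ means that, for every $k$, the sum of the $k$ largest entries of $x$ is at most the corresponding sum for $y$. Equivalently, no symmetric gauge function is larger at $x$ than at $y$. Qiu, Zhang and Li [8, Theorem 3.2] proved

$$|\Theta-\widehat\Theta|\prec_w\Delta, \tag{1.3}$$

and Knyazev and Argentati [6, Theorems 3.2 and 3.3] proved

$$|f(\Theta)-f(\widehat\Theta)|\prec_w\sin\Delta\qquad\text{for } f=\sin,\ \cos,\ \sin^2,\ \cos^2 . \tag{1.4}$$

The factor $\max\{a,b\}$, which can be arbitrarily small, is absent from (1.4). After Theorem 3.2 of [6], the authors report that they were unable to introduce it. We know of no later answer to this question.

Our first main result settles it. In Section 2 we show that (1.4) becomes false when this factor is inserted. In Section 3 we prove, for $f=\cos$ and $f=\sin$, that

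$$|f(\Theta)-f(\widehat\Theta)|\prec_w K\sin\Delta,\qquad K=\min\left\{1,\ \frac{a+b}{1+\gamma},\ \sqrt{\frac{a^2+b^2}{1+\gamma^2}}\right\},\qquad\gamma=\cos\delta_1. \tag{1.5}$$

In Section 4 we show that $K$ is the best constant that can be deduced from the gap and from the bounds $a$ and $b$ on the norms in (1.1).

Our second main result concerns the function $f$. The algorithms of [5] use the sine below $\pi/4$ and the cosine above it. They therefore compute $\min\{\sin\theta_k,\cos\theta_k\}$, which (1.4) does not cover. Concave increasing functions were considered by Zhang and Qiu [12] for angles and by Audenaert [1] for singular values. In Section 5 we prove an estimate for every absolutely continuous $f$, and in Section 6 we show that it is optimal among estimates valid in all dimensions. Section 7 contains examples, including the function computed in [5].

We work over the reals. The map $x\mapsto A^{1/2}x$ is an isometry from the $A$-based scalar product to the standard one; cf. [5, Theorem 4.2]. We therefore take $A=I$ in all proofs. Multiplication by $A^{-1/2}$ transfers each example to any $A$ of the same or larger order.

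## 2. A Counterexample.

Let $e_1,\dots,e_5$ be the coordinate vectors of $R^5$, and let

$$\mathcal F=\operatorname{Span}\left\{\frac{e_1+\sqrt3\,e_4}{2},\ \frac{e_2+e_3+\sqrt2\,e_5}{2}\right\},\quad \mathcal G=\operatorname{Span}\{e_1,e_3\},\quad \widetilde{\mathcal G}=\operatorname{Span}\{e_2,e_3\}.$$

Then $\sin\Delta=(1,0)$. The subspaces $\mathcal N$ and $\widetilde{\mathcal N}$ are spanned by $e_2$ and $e_1$, so $a=b=1/2$ for the cosine. The scalar products of the basis of $\mathcal F$ with the other two bases form the matrices

$$\frac12\begin{pmatrix}1&0\\0&1\end{pmatrix},\qquad \frac12\begin{pmatrix}0&0\\1&1\end{pmatrix}.$$

Their singular values are $\cos\Theta=(1/2,1/2)$ and $\cos\widehat\Theta=(\sqrt2/2,0)$. Hence

$$|\cos\Theta-\cos\widehat\Theta|=\left(\frac{\sqrt2-1}{2},\ \frac12\right),\qquad \max\{a,b\}\sin\Delta=\left(\frac12,\ 0\right).$$

One cosine changes by the full amount allowed by (1.2), and the other changes as well. The proposed estimate thus fails in every $\ell_r$ norm with $1\le r<\infty$. For $r=1$ it fails by the factor $\sqrt2$.

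## 3. Majorization Estimates for Sine and Cosine.

Let $s(X)$ be the vector of singular values of $X$ in nonincreasing order. We use Mirsky's theorem [7]: for matrices of the same size,

$$|s(X)-s(Y)|\prec_w s(X-Y). \tag{3.1}$$

The proof of (1.2) uses one matrix identity for the singular values that increase and another for those that decrease. To apply (3.1), we need a single comparison that serves in both directions. The following lemma constructs one.

**LEMMA 3.1.** *Let $X,Y\in R^{n\times m}$. Let $C$ be an $m$-by-$m$ diagonal matrix with diagonal entries in $[\gamma,1)$, where $\gamma\ge0$, and let $S=(I-C^2)^{1/2}$. Suppose that*

$$U=(Y-XC)S^{-1},\qquad V=(YC-X)S^{-1}$$

*satisfy $\|U\|\le a$ and $\|V\|\le b$. Put $\kappa=\sqrt{(a^2+b^2)/(1+\gamma^2)}$. Then there is an orthogonal matrix $Z$ such that*

$$\|(YZ-X)v\|\le\kappa\,\|Sv\|\qquad\text{for all } v\in R^m. \tag{3.2}$$

*Proof.* Let $M=U^TV-\kappa^2C$. The polar decomposition of $-M$ gives an orthogonal matrix $W$ for which $W^TM$ is symmetric negative semidefinite. For $x\in R^m$, set

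$$y=Wx,\qquad v=S^{-1}(x+Cy),\qquad w=S^{-1}(Cx+y).$$

Since $\|CW\|<1$, the linear map $x\mapsto v$ is invertible. Thus $w=Zv$ for a matrix $Z$. Expanding coordinate by coordinate, we find

$$\|v\|^2-\|w\|^2=\|x\|^2-\|y\|^2=0,$$

so $Z$ is orthogonal.

The definitions give $Yw-Xv=Vx+Uy$, and the choice of $W$ gives $y^TU^TVx\le\kappa^2y^TCx$. Since $\|Cy\|\ge\gamma\|x\|$, we obtain

$$\begin{aligned}
\|Vx+Uy\|^2&\le(a^2+b^2)\|x\|^2+2y^TU^TVx\\
&\le\kappa^2\left((1+\gamma^2)\|x\|^2+2y^TCx\right)\\
&\le\kappa^2\|x+Cy\|^2=\kappa^2\|Sv\|^2 .\qquad\square
\end{aligned}$$

**THEOREM 3.2.** *For every triple, estimate (1.5) holds for $f=\cos$ and for $f=\sin$, with the corresponding constants (1.1).*

*Proof.* Let $m$ be the number of nonzero entries of $\Delta$, and let $C$ and $S$ be the diagonal matrices of their cosines and sines. The principal vectors of $(\mathcal G,\widetilde{\mathcal G})$ form orthonormal bases $[Q\ \ Q_0]$ of $\mathcal G$ and $[\widetilde Q\ \ Q_0]$ of $\widetilde{\mathcal G}$, with $Q^T\widetilde Q=C$. Direct multiplication shows that the columns of

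$$(\widetilde Q-QC)S^{-1}\qquad\text{and}\qquad(\widetilde QC-Q)S^{-1} \tag{3.3}$$

are orthonormal bases of $\mathcal N$ and $\widetilde{\mathcal N}$. Hence Lemma 3.1 applies to $X=LQ$ and $Y=L\widetilde Q$.

For every orthogonal $Z$, the singular values of $[X\ \ LQ_0]$ and $[YZ\ \ LQ_0]$ are $f(\Theta)$ and $f(\widehat\Theta)$, both in reverse order if $f=\sin$. By (3.1),

$$|f(\Theta)-f(\widehat\Theta)|\prec_w s\left([\,YZ-X\ \ \ 0\,]\right).$$

For the matrix $Z$ of Lemma 3.1, the min-max principle and (3.2) give $s_j(YZ-X)\le\kappa\sin\delta_j$. This proves (1.5) with the third term of the minimum.

For $Z=I$, the identity

$$Y-X=(U+V)(I+C)^{-1}S$$

gives $s_j(Y-X)\le\frac{a+b}{1+\gamma}\sin\delta_j$, which yields the second term. The first term is (1.4). □

**REMARK 3.1.** The new and old constants are related by

$$K\le\max\{a,b\}\sqrt{\frac{2}{2-\operatorname{gap}_A^2(\mathcal G,\widetilde{\mathcal G})}}\le\sqrt2\,\max\{a,b\}. \tag{3.4}$$

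For small perturbations, almost the whole gain of (1.2) therefore carries over to majorization. For the cosine, $a\le\operatorname{gap}_A(\mathcal F,\mathcal G)$ and $b\le\operatorname{gap}_A(\mathcal F,\widetilde{\mathcal G})$ by [5, Remark 5.1]. Thus (1.5) improves (1.4) by an arbitrarily large factor when the three subspaces are close.

**REMARK 3.2.** Suppose that $\mathcal F$ is also perturbed, to a subspace $\widetilde{\mathcal F}$ of the same dimension. Let $K'$ and $\Delta'$ be the constant and the perturbation angles of the triple $(\widetilde{\mathcal G},\mathcal F,\widetilde{\mathcal F})$. By the triangle inequality, the angles $\widetilde\Theta$ between $\widetilde{\mathcal F}$ and $\widetilde{\mathcal G}$ satisfy

$$|f(\Theta)-f(\widetilde\Theta)|\prec_w K\sin\Delta+K'\sin\Delta'.$$

This is a majorization counterpart of Theorems 5.3 and 5.4 of [5].

## 4. Sharpness of the Constant.

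We first record a relation that every triple satisfies:

$$|\arcsin a-\arcsin b|\le\delta_1. \tag{4.1}$$

Indeed, the matrix of scalar products of the two bases (3.3) is $C$. Each unit vector in one of $\mathcal N,\widetilde{\mathcal N}$ is therefore within the angle $\delta_1$ of a unit vector in the other. For a unit vector $u$, the number $\arcsin\|Lu\|$ is the angle between $u$ and the kernel of $L$. The triangle inequality on the sphere now gives (4.1).

Since $K$ is nondecreasing in $a$ and $b$, Theorem 3.2 remains true when these numbers are only upper bounds for the norms in (1.1).

**THEOREM 4.1.** *Let $\delta_1\in(0,\pi/2]$ and $a,b\in[0,1]$ satisfy (4.1). Let $f=\cos$ or $f=\sin$, and let $n\ge6$. Then there is a triple with $q\le3$ and $\Delta=(\delta_1,0,\dots,0)$ whose norms (1.1) are at most $a$ and $b$, and for which*

$$\sum_{k=1}^q|f(\theta_k)-f(\widehat\theta_k)|=K\sin\delta_1 .$$

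*If $K<1$, the norms are exactly $a$ and $b$.*

*Proof.* Interchanging $\mathcal G$ and $\widetilde{\mathcal G}$ interchanges $a$ and $b$, so we may assume $a\ge b$. Put $d=\sin\delta_1$ and define $\kappa$ as in Lemma 3.1. The identity

$$(a+b)^2(1+\gamma^2)-(a^2+b^2)(1+\gamma)^2=2(b-\gamma a)(a-\gamma b)$$

shows that

$$K=\frac{a+b}{1+\gamma}\quad\text{if } b\le\gamma a,\qquad\qquad K=\min\{1,\kappa\}\quad\text{if } b>\gamma a. \tag{4.2}$$

We begin with the cosine. In $R^5$, take

$$\mathcal G=\operatorname{Span}\{e_1,e_3\},\qquad\widetilde{\mathcal G}=\operatorname{Span}\{\gamma e_1+de_2,\ e_3\}.$$

Then $\mathcal N$ and $\widetilde{\mathcal N}$ are spanned by $e_2$ and $\gamma e_2-de_1$. Given $x,y,h\in R^2$, form the 2-by-3 matrix

$$B=[\,x\quad (y-\gamma x)/d\quad h\,].$$

If $\|B\|\le1$, let $\mathcal F$ be spanned by the two orthonormal columns of

$$\begin{pmatrix}B^T\\(I-BB^T)^{1/2}\end{pmatrix}.$$

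For this triple, $\cos\Theta=s([x\ \ h])$ and $\cos\widehat\Theta=s([y\ \ h])$. The norms (1.1) are

$$\|y-\gamma x\|/d\qquad\text{and}\qquad\|\gamma y-x\|/d. \tag{4.3}$$

*Case $b\le\gamma a$.* Take

$$x=\left(\frac{\gamma a-b}{d},\ 0\right)^T,\qquad y=\left(\frac{a-\gamma b}{d},\ 0\right)^T,\qquad h=0 .$$

The numbers (4.3) equal $a$ and $b$. By (4.1),

$$b\ge\sin(\arcsin a-\delta_1)=\gamma a-d\sqrt{1-a^2},$$

so $\|B\|^2=\|x\|^2+a^2\le1$. One cosine changes by $\|y\|-\|x\|=(a+b)d/(1+\gamma)=Kd$, and the other remains zero.

*Case $b>\gamma a$.* If $\kappa>1$, divide $a$ and $b$ by $\kappa$, which leaves $K=1$ unchanged. We may thus assume $K=\kappa\le1$. Define $\rho,\tau\ge0$ by

$$\rho^2=\frac{b^2-\gamma^2a^2}{1+\gamma^2},\qquad \tau^2=\frac{a^2-\gamma^2b^2}{1+\gamma^2},$$

and take $x=(\rho,0)^T$, $y=(0,\tau)^T$, $h=(0,\rho)^T$. Again the numbers (4.3) equal $a$ and $b$. If $u$ is the middle column of $B$, then $BB^T=\rho^2I+uu^T$, so

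$$\|B\|^2=\rho^2+a^2=\kappa^2\le1 .$$

Since $\rho^2+\tau^2=\kappa^2d^2$, we have $\cos\Theta=(\rho,\rho)$ and $\cos\widehat\Theta=(\kappa d,0)$. The total change is $(\kappa d-\rho)+\rho=Kd$.

For the sine, replace $\mathcal F$ by its orthogonal complement in $R^5$, embed $R^5$ in $R^6$, and adjoin $e_6$ to both $\mathcal G$ and $\widetilde{\mathcal G}$. All three subspaces now have dimension three. Their sines are the former cosines together with a common value 1, and the norms (1.1) for the sine are the numbers (4.3). □

**REMARK 4.1.** By (4.2), $K>\max\{a,b\}$ exactly when

$$\gamma\max\{a,b\}<\min\{a,b\}\qquad\text{and}\qquad\max\{a,b\}<1 .$$

Taking $0<a=b\le1/\sqrt2$, we see that the constants of (1.2) fail in majorization for every nonzero gap, for both sine and cosine. The same choice gives equality in the first inequality of (3.4), and in both inequalities when the gap is one.

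**REMARK 4.2.** We also obtain the best constant for a single angle, which is $\min\{K,\max\{a,b\}\}$. Let $a\ge b$. If $b\le\gamma a$, the first example attains $Kd$ with one angle. If $b>\gamma a$, that example with $b$ replaced by $\gamma a$ has $x=0$ and attains $ad$. So (1.2) can be improved precisely when $b<\gamma a$.

## 5. Generalization to Arbitrary Functions of the Angles.

Let $f$ be a real absolutely continuous function on $[0,\pi/2]$, and let $|E|$ denote the measure of a set $E\subset[0,\pi/2]$. Define

$$\omega_f(\delta)=\sup_{|E|\le\delta}\int_E|f'(x)|\,dx=\int_0^\infty\min\left\{\delta,\ \left|\{x:|f'(x)|>t\}\right|\right\}dt. \tag{5.1}$$

These are two standard expressions for the integral over $[0,\delta]$ of the decreasing rearrangement of $|f'|$.

Let $J_i$ be the open interval with endpoints $\theta_i$ and $\widehat\theta_i$. For a set $\Lambda$ of indices, let $\nu_\Lambda(x)$ be the number of $i\in\Lambda$ with $x\in J_i$. We write $t_+=\max\{t,0\}$.

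The next lemma limits the overlap of these intervals. When $\Lambda$ contains all indices, it is an analog for angles of the bound of Hundertmark and Simon [4] on the spectral shift function. The pairing of indices in its proof is the one used for singular values by Audenaert [1, Theorem 3].

**LEMMA 5.1.** *If $\Lambda\subset\{1,\dots,q\}$ has $k$ elements, then*

$$\int_0^{\pi/2}(\nu_\Lambda(x)-r)_+\,dx\le\sum_{j=r+1}^k\delta_j,\qquad r=0,\dots,k. \tag{5.2}$$

*Proof.* Let $g_j$ and $\widetilde g_j$ be the principal vectors of $(\mathcal G,\widetilde{\mathcal G})$ belonging to $\delta_j$. Consider the intermediate subspace with the orthonormal basis

$$\widetilde g_1,\dots,\widetilde g_r,\ g_{r+1},\dots,g_q,$$

and let $\Phi=(\phi_1\le\dots\le\phi_q)$ be its angles with $\mathcal F$. Its basis differs from that of $\mathcal G$ in at most $r$ vectors. The interlacing of singular values under a perturbation of rank at most $r$ therefore gives

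$$\phi_i\le\theta_j\quad\text{and}\quad\theta_i\le\phi_j\qquad\text{whenever } j\ge i+r. \tag{5.3}$$

Its angles with $\widetilde{\mathcal G}$ are $\delta_{r+1},\dots,\delta_q$ and $r$ zeros. By (1.3),

$$|\Phi-\widehat\Theta|\prec_w(\delta_{r+1},\dots,\delta_q,0,\dots,0). \tag{5.4}$$

Write $\Lambda=\{i_1<\dots<i_k\}$. Both endpoints of $J_i$ are nondecreasing in $i$, so the numbers $l$ with $x\in J_{i_l}$ are consecutive. The left-hand side of (5.2) thus equals

$$\sum_{l=1}^{k-r}|J_{i_l}\cap J_{i_{l+r}}|. \tag{5.5}$$

Consider a nonempty intersection in this sum. Put $i=i_l$ and $j=i_{l+r}\ge i+r$, and let $x\in J_i\cap J_j$. There are two cases.

If $\theta_i<\widehat\theta_i$, then $x<\widehat\theta_i\le\widehat\theta_j$, which forces $\theta_j<x$. By (5.3), $\phi_i<x<\widehat\theta_i$. The intersection has length at most $|\phi_i-\widehat\theta_i|$, and we assign to it the index $i$.

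If $\widehat\theta_i<\theta_i$, then $x<\theta_i\le\theta_j$, which forces $\widehat\theta_j<x$. By (5.3), $\widehat\theta_j<x<\phi_j$. The intersection has length at most $|\phi_j-\widehat\theta_j|$, and we assign to it the index $j$.

Within each case, different values of $l$ receive different indices. Indices assigned in the first case belong to angles that increase, and those assigned in the second belong to angles that decrease. No index is therefore assigned twice. Hence (5.5) is at most the sum of $k-r$ entries of $|\Phi-\widehat\Theta|$ with distinct indices, and (5.4) gives (5.2). □

**THEOREM 5.2.** *For every triple and every absolutely continuous $f$ on $[0,\pi/2]$,*

$$|f(\Theta)-f(\widehat\Theta)|\prec_w\omega_f(\Delta). \tag{5.6}$$

*Proof.* Let $\Lambda$ have $k$ elements. Given a measurable set $E$, let $r$ be the number of $j\le k$ with $\delta_j>|E|$. Since $\nu_\Lambda\le r+(\nu_\Lambda-r)_+$, Lemma 5.1 gives

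$$\int_E\nu_\Lambda\,dx\le r|E|+\sum_{j=r+1}^k\delta_j=\sum_{j=1}^k\min\{\delta_j,|E|\}.$$

Apply this to $E=\{x:|f'(x)|>t\}$ and integrate over $t>0$. By (5.1),

$$\sum_{i\in\Lambda}|f(\theta_i)-f(\widehat\theta_i)|\le\int_0^{\pi/2}|f'|\,\nu_\Lambda\,dx\le\sum_{j=1}^k\omega_f(\delta_j).\qquad\square$$

## 6. Attainable Changes of Principal Angles.

In this section the dimensions $q$ and $n$ are not fixed. Define the *shift function* of a triple by

$$\xi(x)=\#\{k:\theta_k<x\}-\#\{k:\widehat\theta_k<x\},\qquad 0\le x\le\pi/2.$$

We identify functions, and sets, that differ at finitely many points. The shift function is determined by the identity

$$\sum_{k=1}^q\left(h(\widehat\theta_k)-h(\theta_k)\right)=\int_0^{\pi/2}h'\,\xi\,dx, \tag{6.1}$$

which holds for all absolutely continuous $h$. Under orthogonal direct sums of triples, shift functions add and the lists $\Delta$ are merged.

We first show that the rotation of a single vector can be divided at will among many angles. The construction uses a unitary version of Löwner's classical formula for a rank-one update with prescribed eigenvalues. Let $\langle x\rangle\in[0,\pi/2]$ be the distance from $x$ to the nearest integer multiple of $\pi$.

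**LEMMA 6.1.** *Let $\alpha_1<\beta_1<\dots<\alpha_q<\beta_q<\alpha_1+\pi$, and suppose that $\delta=\sum_k(\beta_k-\alpha_k)\le\pi/2$. Then there is a triple in $R^{2q}$ with $\Delta=(\delta,0,\dots,0)$ for which $\Theta$ consists of the numbers $\langle\alpha_k\rangle$ and $\widehat\Theta$ of the numbers $\langle\beta_k\rangle$.*

*Proof.* Identify $R^{2q}$ with $\mathbb C^q$, with the scalar product $\operatorname{Re}(y^*x)$, and take $\mathcal F=R^q$. For a unitary matrix $W$, the cosines of the angles between $R^q$ and $WR^q$ are the singular values of $\operatorname{Re}W$. Moreover,

$$(\operatorname{Re}W)(\operatorname{Re}W)^T=\tfrac14\left(2I+WW^T+(WW^T)^*\right).$$

If the unitary matrix $WW^T$ has eigenvalues $e^{2\mathrm ix_k}$, these angles are therefore $\langle x_k\rangle$.

Put $\lambda_k=e^{2\mathrm i\alpha_k}$ and $\mu_k=e^{2\mathrm i\beta_k}$. Computing residues gives

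$$\prod_{k=1}^q\frac{\lambda-\mu_k}{\lambda-\lambda_k}=1-(e^{2\mathrm i\delta}-1)\sum_{k=1}^q\frac{\lambda_kw_k}{\lambda-\lambda_k}, \tag{6.2}$$

where

$$w_k=\frac{\sin(\beta_k-\alpha_k)}{\sin\delta}\prod_{j\ne k}\frac{\sin(\beta_j-\alpha_k)}{\sin(\alpha_j-\alpha_k)}.$$

The assumed interlacing makes each quotient positive. Setting $\lambda=0$ in (6.2) gives $\sum_kw_k=1$. Thus $z=(\sqrt{w_1},\dots,\sqrt{w_q})^T$ is a real unit vector. Define

$$D=\operatorname{diag}(e^{\mathrm i\alpha_k}),\qquad W=D\left(I+(e^{\mathrm i\delta}-1)zz^T\right),\qquad\mathcal G=DR^q,\qquad\widetilde{\mathcal G}=WR^q .$$

Both matrices are unitary. Since $\operatorname{Re}(D^*W)=I+(\cos\delta-1)zz^T$, we have $\Delta=(\delta,0,\dots,0)$. The eigenvalues of $DD^T$ are the $\lambda_k$. Finally,

$$WW^T=D^2+(e^{2\mathrm i\delta}-1)Dzz^TD,$$

so $\det(\lambda I-WW^T)/\det(\lambda I-D^2)$ equals the right-hand side of (6.2). The eigenvalues of $WW^T$ are therefore the $\mu_k$. □

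**LEMMA 6.2.** *Let $0<\delta\le\pi/2$, and let $E^+,E^-\subset[0,\pi/2]$ be disjoint finite unions of intervals with $|E^+|+|E^-|\le\delta$. Then there is a triple with $\Delta=(\delta,0,\dots,0)$ and $\xi=1_{E^+}-1_{E^-}$.*

*Proof.* Choose a finite union of intervals $H\subset[0,\pi/2]$, disjoint from $E^+$ and $E^-$, with $2|H|=\delta-|E^+|-|E^-|$. The set

$$\Omega=(E^+\cup H)\cup\left(-(E^-\cup H)\right)$$

has measure $\delta$. Modulo $\pi$, it is a union of disjoint arcs $[\alpha_k,\beta_k]$, to which Lemma 6.1 applies. For the resulting triple, the left-hand side of (6.1) is

$$\int_\Omega\frac{d}{dx}h(\langle x\rangle)\,dx=\int_{E^+\cup H}h'\,dx-\int_{E^-\cup H}h'\,dx .$$

The contributions of $H$ cancel, which identifies $\xi$. □

We can now describe all shift functions that a perturbation with given angles can produce.

**THEOREM 6.3.** *Let $\pi/2\ge\delta_1\ge\dots\ge\delta_m>0$, and let $\xi$ be an integer-valued step function on $[0,\pi/2]$. There is a triple, in some dimension, with shift function $\xi$ and with exactly these nonzero entries of $\Delta$ if and only if*

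$$\int_0^{\pi/2}(|\xi|-r)_+\,dx\le\sum_{j=r+1}^m\delta_j,\qquad r=0,\dots,m. \tag{6.3}$$

*Proof.* We saw in the proof of Lemma 5.1 that angles whose intervals $J_i$ overlap move in the same direction. Hence $|\xi|=\nu_{\{1,\dots,q\}}$, and necessity follows from (5.2).

For sufficiency, we claim that a nonnegative integer-valued step function $\eta$ satisfying (6.3) can be written as

$$\eta=\sum_{j=1}^m1_{E_j},\qquad |E_j|\le\delta_j,$$

where each $E_j$ is a finite union of intervals. We use induction on $m$, following the greedy argument familiar from the Gale–Ryser theorem [9].

For $m=0$, the hypothesis gives $\eta=0$. For $m\ge1$, choose a finite union of intervals $E_1\subset\{\eta>0\}$ of measure $\min\{\delta_1,|\{\eta>0\}|\}$ such that no value of $\eta$ outside $E_1$ exceeds a value on $E_1$. Put $\eta_1=\eta-1_{E_1}$, and let $0\le r<m$.

If $\{\eta>r\}\subset E_1$, then $(\eta_1-r)_+=(\eta-r-1)_+$. Otherwise $|E_1|=\delta_1$ and $\eta\ge r+1$ on $E_1$, so

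$$\int(\eta_1-r)_+\,dx=\int(\eta-r)_+\,dx-\delta_1 .$$

In both cases, $\int(\eta_1-r)_+\,dx\le\sum_{j=r+2}^m\delta_j$. The induction hypothesis applies to $\eta_1$ and $\delta_2,\dots,\delta_m$, which proves the claim.

Now decompose $\eta=|\xi|$ in this way, and split each $E_j$ into $E_j^+$ and $E_j^-$ according to the sign of $\xi$. Apply Lemma 6.2 for each $j$, and take the orthogonal direct sum of the resulting triples. □

The same construction shows that Theorem 5.2 cannot be improved for any function.

**THEOREM 6.4.** *Let $f$ be absolutely continuous on $[0,\pi/2]$, and let $\pi/2\ge\delta_1\ge\dots\ge\delta_m>0$. Over triples of all dimensions with exactly these nonzero entries of $\Delta$,*

$$\sup\sum_{k=1}^q|f(\theta_k)-f(\widehat\theta_k)|=\sum_{j=1}^m\omega_f(\delta_j). \tag{6.4}$$

*Consequently, for a nonnegative function $g$ with $g(0)=0$, the estimate $|f(\Theta)-f(\widehat\Theta)|\prec_w g(\Delta)$ holds for all triples in all dimensions if and only if $g\ge\omega_f$ on $[0,\pi/2]$.*

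*Proof.* Theorem 5.2 gives the upper bound in (6.4). Let $\varepsilon>0$. Split a nearly optimal set in (5.1) according to the sign of $f'$, and approximate both parts in measure. Since $f'$ is integrable, this yields disjoint finite unions of intervals $E_j^+,E_j^-$, of total measure at most $\delta_j$, such that

$$\int_{E_j^+}f'\,dx-\int_{E_j^-}f'\,dx>\omega_f(\delta_j)-\varepsilon .$$

Take the direct sum of the triples given by Lemma 6.2. By (6.1),

$$\sum_k\left(f(\widehat\theta_k)-f(\theta_k)\right)>\sum_{j=1}^m\omega_f(\delta_j)-m\varepsilon,$$

which proves (6.4). The last statement follows from Theorem 5.2 and from (6.4) with $m=1$. □

## 7. Examples.

For $f=\sin,\cos,\sin^2,\cos^2$, the function $|f'|$ is $\cos x$, $\sin x$ or $\sin2x$. On $[0,\pi/2]$ these have the same decreasing rearrangement, namely $\cos x$. Hence $\omega_f(\delta)=\sin\delta$ in all four cases, which explains why the four estimates (1.4) share one right-hand side. By Theorem 6.4, an absolutely continuous $f$ satisfies (1.4) in all dimensions if and only if

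$$\int_E|f'|\,dx\le\sin|E|\qquad\text{for every measurable } E\subset[0,\pi/2].$$

Now let $f(x)=\min\{\sin x,\cos x\}$, the quantity from which Algorithms 3.1 and 6.1 of [5] recover each angle. By (1.2), each individual value $f(\theta_k)$ changes by at most $\sin\delta_1$. However, $|f'|=\max\{\sin x,\cos x\}$ is largest at both ends of the interval. The optimal set in (5.1) consists of two end intervals of length $\delta/2$, and Theorem 5.2 gives

$$|f(\Theta)-f(\widehat\Theta)|\prec_w2\sin(\Delta/2). \tag{7.1}$$

Equality of the sums occurs already in $R^4$. Lemma 6.1 with the arcs $[0,\delta/2]$ and $[\pi/2,(\pi+\delta)/2]$ gives

$$\Delta=(\delta,0),\qquad\Theta=(0,\ \pi/2),\qquad\widehat\Theta=(\delta/2,\ \pi/2-\delta/2),$$

so both values of $f$ change by $\sin(\delta/2)$. Direct sums give equality of the sums for every prescribed list of nonzero perturbation angles. Since $2\sin(\delta/2)>\sin\delta$, the combined output violates (1.4), although the sine and the cosine each satisfy it.

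The numbers $2\sin(\delta_j/2)$ are the singular values of $A^{1/2}(Q_{\mathcal G}-Q_{\widetilde{\mathcal G}})$, where the two $A$-orthonormal bases consist of principal vectors. This is the Procrustes residual of [5, Remark 5.2]. There it leads to a factor $\sqrt2$ that (1.2) shows to be unnecessary for one angle. For the combined output as a whole, the Procrustes residual is the exact bound, and $\sqrt2$ is the best constant in front of $\sin\Delta$.

## 8. Conclusion.

For real subspaces of equal dimension in an $A$-based scalar product, we have established the following.

- The directional constants of [5] cannot be inserted into the majorization estimates of [6]. Counterexamples exist for every nonzero gap, for both sine and cosine.
- The best constant in terms of the same data is $K$ of (1.5). It exceeds the original constant by a factor of at most $\sqrt2$, and this factor is attained.
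- Every absolutely continuous function of the angles satisfies (5.6), and $\omega_f$ is the smallest bounding function that vanishes at zero and is valid in all dimensions.
- With the dimension unrestricted, inequalities (6.3) characterize the possible shift functions.
- The worst-case total change in the output of the combined sine and cosine algorithm, in exact arithmetic and over all dimensions, is $\sum_j2\sin(\delta_j/2)$.
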